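\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bT}{\mathsf{T}}
\newcommand{\bH}{\mathsf{H}}
\newcommand{\bC}{\mathsf{C}}
\newcommand{\bP}{\mathsf{P}}
\newcommand{\bQ}{\mathsf{Q}}
\newcommand{\bG}{\mathsf{G}}
\newcommand{\bK}{\mathsf{K}}
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\npar}{par}

\title{Normal forms at generic points for $x$-flat control-affine systems\\
with $m$ inputs in dimension at most $\max\{7,m+3\}$}
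\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find normal forms, valid around generic points, for all $x$-flat control-affine systems with $m$ inputs and $n\le\max\{7,m+3\}$ states. The number of inputs is arbitrary. This extends the classification given by Nicolau, Gst\"ottner and Respondek for $m=2$, $n=5$. Each such system, together with any prescribed $x$-flat output, is locally static feedback equivalent to a cascade of explicit blocks of seven types. The functions in these blocks are subject to open conditions only. One type is triangular, and one generalizes the known nontriangular form in dimension five. Four others arise with three or more inputs, and the last one with two inputs and seven states. For a prescribed flat output no nontriangular type can be omitted, and the list is no longer complete for $m=4$, $n=8$.
\end{abstract}

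\section{Introduction}

This paper concerns flat control-affine systems
\begin{equation}\label{eq:Sigma}
\Sigma:\quad \dot x=f(x)+\sum_{i=1}^m u_ig_i(x),
\end{equation}
where $x$ ranges over an open set $X\subset\R^n$, all data are $C^\infty$, and $g_1,\dots,g_m$ are pointwise independent. A system is flat \citep{FLMR} if its trajectories can be recovered, without integration, from $m$ functions called a flat output. It is $x$-flat if these can be taken to be functions of the state. Complete lists of normal forms exist for only a few classes of flat systems. Among them are static feedback linearizable systems \citep{Br}, systems with $n=m+1$ \citep{CLM}, driftless two-input systems \citep{MR}, systems linearizable by a one-fold prolongation \citep{NR}, and $(x,u)$-flat systems with two inputs and four states \citep{Po}.

Our starting point is the work of \citet{NGR}, who state, with proofs deferred, the normal forms of $x$-flat systems with $m=2$ and $n=5$. All their forms are triangular except one, called $NF_{13}$. Later work has concentrated on triangular forms. \citet{GKS} decide when a two-input system with a given $x$-flat output admits one, and \citet{HGS25} show that it always does after the inputs are prolonged. For three inputs, \citet{HGS26} introduce a triangular form and characterize it, again for a given flat output; see also \citet{Ha}. These results do not say what the systems that fail the tests look like under static feedback.

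We describe, around generic points, all $x$-flat systems with $n\le m+3$ (Theorem~\ref{thm:1}) and all those with $n\le7$ (Theorem~\ref{thm:2}), for every $m$. No prolongation is used, and the flat output need not be minimal. The main new feature is the case $m\ge3$. It brings four nontriangular structures that we have not found in the literature. The first occurs in dimension six, and it contains systems that are not triangular for any choice of flat output.

Two ideas behind the proofs are classical. One is to regard a flat system as an extension of a trivial system and to factor that extension; see \citet{Ca}, \citet{NRM} and, for two inputs, \citet{CH}. The other is that a linearizing output has no zero dynamics \citep{IMD,Is}. Section~\ref{sec:flat} fixes the terminology and Section~\ref{sec:main} states the results. They are discussed in Section~\ref{sec:disc}, illustrated in Section~\ref{sec:ex} and proved in Section~\ref{sec:proofs}.

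\section{Flatness}\label{sec:flat}

A \emph{jet} of $\Sigma$ is a point $(x,u,\dot u,\dots,u^{(l)})$, with $l$ finite and as large as needed. The total time derivative is denoted by $D$, and $\spn{\cdot}$ is the linear span.

\begin{definition}
A smooth map $\varphi:X\to\R^m$ is an \emph{$x$-flat output at a jet} if, for some $k$ and some smooth $\gamma$, the identity $x=\gamma(\varphi,D\varphi,\dots,D^k\varphi)$ holds near that jet. It is a \emph{generic $x$-flat output} if the states over which such a jet exists are dense in $X$.
\end{definition}

Since the $g_i$ are independent, $u$ is then also a function of the derivatives of $\varphi$. An $x$-flat output at one jet over $x_0$ is a generic $x$-flat output on a neighborhood of $x_0$. Two pairs $(\Sigma,\varphi)$ and $(\tilde\Sigma,\tilde\varphi)$ are \emph{static feedback equivalent} if a diffeomorphism and an invertible feedback $u=\alpha(x)+\beta(x)\tilde u$ carry $\Sigma$ to $\tilde\Sigma$ and $\varphi$ to $\tilde\varphi$.

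Our normal forms are built by repeatedly extending a system. Let $\Sigma_0:\dot\xi=f_0(\xi)+g_0(\xi)u$ be of the form \eqref{eq:Sigma}. A \emph{form} is an affine function of $u\in\R^m$ whose coefficients are smooth functions of the states.

\begin{definition}
A \emph{block} over $\Sigma_0$, of dimension $N$ and corank $\rho$, is a set of equations
\begin{equation}\label{eq:block}
\Phi^1(\xi,w;u)=\dots=\Phi^\rho(\xi,w;u)=0,\qquad
\dot w=A(\xi,w;u)+\sum_{j=1}^\rho v_jZ_j(\xi,w).
\end{equation}
Here $w\in\R^N$, the $\Phi^i$ and the components of $A$ are forms, $\rk(\partial\Phi^i/\partial u_j)=\rho$, and the vectors $Z_j\in\R^N$ are independent.
\end{definition}

Solve the constraints $\Phi^i=0$ for $\rho$ components of $u$ and substitute. Then $\Sigma_0$ and \eqref{eq:block} together form a system of type \eqref{eq:Sigma}, the \emph{extension} of $\Sigma_0$ by the block. Its state is $(\xi,w)$, and its $m$ inputs are $v$ and the remaining components of $u$. At each state we put
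\[
\cL=\spn{\Phi^1,\dots,\Phi^\rho},\qquad
S=\{u:\Phi^1=\dots=\Phi^\rho=0\},\qquad
\cZ=\spn{Z_1,\dots,Z_\rho}.
\]
Thus $\cL$ is the space of affine functions vanishing on the affine subspace $S\subset\R^m$. Forms are \emph{independent on $S$} if they are linearly independent modulo $\cL$.

Conversely, let $\Sigma$ have $m$ inputs and state $(\xi,w)$, and suppose that its admissible velocities project to admissible velocities of $\Sigma_0$. The image of this affine projection is a subspace $S$ of some codimension $\rho$, and its fibers have dimension $\rho$. So wherever $\rho$ is locally constant, $\Sigma$ is the extension of $\Sigma_0$ by a block.

A block \emph{splits off} a block $B$ if, in suitable coordinates $w=(w',w'')$, its admissible velocities project to those of $B$, the state of $B$ being $w'$. We allow $w''$ to be empty. Changes of coordinates in $w$ may always depend on $\xi$.

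\section{Main results: normal forms}\label{sec:main}

We now list the \emph{elementary blocks}. Every function may depend on $\xi$, and the arguments $\xi$ and $u$ are omitted. The letters $\Phi,\Psi,\Omega,A$ stand for forms (or vectors of forms), while $b,c,k,\lambda,\kappa_1,\kappa_2$ do not depend on $u$. A subscript $i$ on $\Phi$ or $\Psi$ means the derivative $\partial_i=\partial/\partial s_i$, and
\[
e=\partial_2+s_3\partial_1 .
\]
All functions are arbitrary, apart from the rank condition in the definition of a block and the open conditions of Table~\ref{tab:blocks}.

The first three types are defined for any number of inputs:
\begin{align*}
\bT_r:\quad&\Phi^1(s)=\dots=\Phi^r(s)=0,\qquad \dot s=v,\qquad s\in\R^r;\\[1ex]
\bH:\quad&\left\{\begin{array}{l}
\Phi(s)=0,\qquad s\in\R^2,\\
\dot s_1=A^1(s)+z\Phi_2,\quad \dot s_2=A^2(s)-z\Phi_1,\quad \dot z=v;
\end{array}\right.\\[1ex]
\bC:\quad&\left\{\begin{array}{l}
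\Phi(s_1,s_2)=0,\quad \Psi:=\Phi_2+s_3\Phi_1=0,\qquad s\in\R^3,\\
\dot s_1=A(s)+s_3v_1,\quad \dot s_2=v_1,\quad \dot s_3=v_2.
\end{array}\right.
\end{align*}
The next three are defined for $m=3$:
\begin{align*}
\bP:\quad&\left\{\begin{array}{l}
\Phi(s)=\Psi(s)=0,\qquad s\in\R^3,\qquad\text{where either }\Phi_3=0\text{ or }\Psi=\Phi_3,\\
\dot s_1=A^1(s)+z\Phi_2,\quad \dot s_2=A^2(s)-z\Phi_1,\quad \dot s_3=v_1,\quad\dot z=v_2;
\end{array}\right.\\[1ex]
\bQ:\quad&\left\{\begin{array}{l}
\Phi(s_1,s_2)=0,\quad \Psi:=\Phi_2+s_3\Phi_1=0,\qquad s\in\R^3,\\
\dot s=A(s)+z\big(\Phi_1e-(e\Psi)\partial_3\big)+v_1Z,\quad \dot z=v_2,\\
\text{where }Z=\partial_1+\kappa_1(s)e+\kappa_2(s)\partial_3;
\end{array}\right.\\[1ex]
\bG:\quad&\left\{\begin{array}{l}
\Phi(s)=0,\quad\Psi:=\Omega(s)+z_1\Phi_1+z_2\Phi_2=0,\qquad s,z\in\R^2,\\
\dot s_1=A^1(s)+k(s)z_1\Omega+c(s,z)\Phi_2,\quad\dot z_1=v_1,\\
\dot s_2=A^2(s)+k(s)z_2\Omega-c(s,z)\Phi_1,\quad\dot z_2=v_2.
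\end{array}\right.
\end{align*}
The last one is defined for $m=2$ and has the state $(p,q,r_1,r_2,z)$. Number the inputs in either order and let $\mu=u_1+\mathrm{const}$. Choose functions $\lambda,b,c$ of $(p,q)$, and put $y=r_1+\mu r_2$ and $\sigma=1+\lambda\mu$. Choose a polynomial $\Theta(\mu,y)$ of total degree at most two, with coefficients depending on $(p,q)$. Define $M_0,M_1,M_2$ by the identity in $\mu$
\begin{equation}\label{eq:M}
M_0+M_1\mu+M_2\mu^2=\Theta(\mu,y)+\mu y\,(r_1\lambda_p+r_2\lambda_q)+\mu^2(r_1c_p+r_2c_q),
\end{equation}
where the subscripts $p,q$ denote derivatives. The block is
\[
\bK:\quad\left\{\begin{array}{ll}
u_2=p+q\mu,\qquad&\dot r_1=M_0+(M_1-z)\mu,\\
\dot p=2y-b\mu-\sigma r_1,&\dot r_2=z+M_2\mu,\\
\dot q=2\lambda y+b+c\mu-\sigma r_2,\qquad&\dot z=v.
\end{array}\right.
\]

\begin{table}[ht]
\centering
\caption{The elementary blocks. The conditions are required at every state.}\label{tab:blocks}
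\medskip
\begin{tabular}{cccl}
Block&$N$&$\rho$&Regularity conditions (on $S$)\\\hline
$\bT_r$&$r$&$r$&$\det(\partial\Phi^i/\partial s_j)\not\equiv0$\\
$\bH$&3&1&$\Phi_1,\Phi_2$ independent\\
$\bC$&3&2&$\Phi_1\not\equiv0$\\
$\bP$&4&2&$\Phi_1,\Phi_2$ independent; $\Psi_3\not\equiv0$\\
$\bQ$&4&2&$\Phi_1,e\Psi$ independent; $\Phi_1,Z\Psi$ independent\\
$\bG$&4&2&$\Phi_1,\Phi_2$ independent; $k\Omega+c_{z_1}\Phi_2-c_{z_2}\Phi_1\not\equiv0$\\
$\bK$&5&1&none\\\hline
\end{tabular}
\end{table}

A \emph{cascade} $B_1B_2\cdots B_j$, with $j\ge0$, is obtained from the integrators $\dot\xi=u$, $\xi\in\R^m$, by extending them by the elementary block $B_1$, extending the result by $B_2$, and so on. Its output is $\xi$. The cascade is \emph{triangular} if all its blocks are of the types $\bT_r$.

\begin{proposition}\label{prop:flat}
For all $m$ and $n$, the output of a cascade is an $x$-flat output at every jet of an open dense set.
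\end{proposition}

The theorems give the converse. We say that $(\Sigma,\varphi)$ is \emph{generically equivalent} to a form from a list if each point of an open dense subset of $X$ has a neighborhood on which the pair is static feedback equivalent to a member of the list. The member may depend on the point. This restriction to generic points corresponds to the constant rank assumption of \citet{NGR}.

\begin{theorem}\label{thm:1}
Let $m$ be arbitrary, $n\le m+3$, and $\varphi:X\to\R^m$ smooth. The following are equivalent.
\begin{enumerate}
\item[(i)] $\varphi$ is a generic $x$-flat output of $\Sigma$.
\item[(ii)] $(\Sigma,\varphi)$ is generically equivalent to a triangular cascade, or to $\bH$ (only if $m\ge2$ and $n=m+3$), or to $\bC$ (only if $m\ge3$ and $n=m+3$).
\end{enumerate}
\end{theorem}

For $n=m+3$ the list thus consists of $\bT_3$, $\bT_2\bT_1$, $\bT_1\bT_2$, $\bT_1\bT_1\bT_1$, $\bH$ and $\bC$, however large $m$ is.

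\begin{theorem}\label{thm:2}
Let $m\le n\le7$ and let $\varphi:X\to\R^m$ be smooth. The following are equivalent.
\begin{enumerate}
\item[(i)] $\varphi$ is a generic $x$-flat output of $\Sigma$.
\item[(ii)] $(\Sigma,\varphi)$ is generically equivalent to a triangular cascade or to a cascade of Table~\ref{tab:list}.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\caption{Nontriangular normal forms for $n\le7$.}\label{tab:list}
\medskip
\begin{tabular}{cl}
$(m,n)$&Cascades\\\hline
$(2,5)$&$\bH$\\
$(3,6)$, $(4,7)$&$\bH$, $\bC$\\
$(2,6)$&$\bH\bT_1$, $\bT_1\bH$\\
$(3,7)$&$\bH\bT_1$, $\bT_1\bH$, $\bC\bT_1$, $\bT_1\bC$, $\bP$, $\bQ$, $\bG$\\
$(2,7)$&$\bH\bT_1\bT_1$, $\bT_1\bH\bT_1$, $\bT_1\bT_1\bH$, $\bH\bT_2$, $\bT_2\bH$, $\bK$\\\hline
\end{tabular}
\end{table}

\section{Discussion of the normal forms}\label{sec:disc}

The system and its flat output are normalized together. The cascade is not unique, since special choices of the functions make a block decomposable. Nevertheless, all the nontriangular types are needed.

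\begin{proposition}\label{prop:needed}
For each of the types $\bH,\bC,\bP,\bQ,\bG,\bK$ there is a cascade consisting of one block of that type which, with its output, is nowhere equivalent to a cascade of blocks of the other types.
\end{proposition}

\noindent\emph{4.1\; The blocks $\bT_r$, $\bH$ and $\bK$.}\quad
In a triangular cascade each group of states is obtained by solving equations for the velocities of the preceding states. For $m=2$, $n=5$ these cascades correspond to the triangular forms of \citet{NGR}. For $m=2$, the constraint of $\bH$ can generically be written $u_2=s_1+s_2u_1$. If $z_5$ denotes the constant term of $\dot s_2$, the equations become $\dot s_1=a+(b-z_5)u_1$ and $\dot s_2=z_5+cu_1$, with $a,b,c$ functions of $(\xi,s)$. This is their form $NF_{13}$.

In $\bH$, the variable $z$ cancels from the first derivative of the constraint. In $\bK$ a similar cancellation occurs in the second derivative. For instance, $\lambda=b=c=\Theta=0$ gives $\ddot u_2=q\ddot u_1$.

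\medskip
\noindent\emph{4.2\; The blocks $\bC$, $\bP$, $\bQ$ and $\bG$.}\quad
For fixed $u$, the equation $\Phi=0$ of $\bC$ defines a plane curve, and $\Psi=0$ says that $s_3$ is its slope. The new inputs act along a contact distribution, which is noninvolutive. In $\bQ$ the same constraints are kept, and $z$ moves $s$ along the curve $\Phi=\Psi=0$. The block $\bP$ is a version of $\bH$ with a parameter $s_3$, fixed by a second constraint. In $\bG$ the variables $z$ disappear from $D\Phi$ only because of the second constraint.

\medskip
\noindent\emph{4.3\; Scope.}\quad
A system $\dot x=F(x,u)$, affine or not, with a flat output $\varphi(x,u)$ has the $x$-flat prolongation $\dot x=F(x,u)$, $\dot u=v$. The theorems therefore give normal forms for this prolongation whenever $n\le3$ or $n+m\le7$.

We do not treat singular states, and we do not sort the forms by differential weight, as \citet{NGR} do in their case. Nor do we give a test for the existence of a flat output.

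\section{Examples}\label{sec:ex}

\emph{Example 5.1.} The block $\bC$ with $\Phi=s_1+\frac12s_2^2u_1-s_2u_2+u_3$ and $A=u_1$ gives
\[
\begin{array}{ll}
\dot\xi_1=u_1,&\dot s_1=u_1+s_3v_1,\\
\dot\xi_2=s_3+s_2u_1,&\dot s_2=v_1,\\
\dot\xi_3=s_2s_3-s_1+\frac12s_2^2u_1,\qquad&\dot s_3=v_2 .
\end{array}
\]
Here $s_2$ is a root of $\frac12\ddot\xi_1s_2^2-\ddot\xi_2s_2+\ddot\xi_3+\dot\xi_1=0$, and $s_3,s_1$ then follow from $\dot\xi_2,\dot\xi_3$. This system is nowhere static feedback equivalent to a triangular cascade, \emph{whatever flat output is used}.

To see this, let $\mathcal I$ be its Pfaffian system on $\R\times X$, generated by
\begin{gather*}
\theta^1=s_1\md t+\tfrac12s_2^2\md\xi_1-s_2\md\xi_2+\md\xi_3,\\
\theta^2=s_3\md t+s_2\md\xi_1-\md\xi_2,\qquad
\theta^3=\md s_1-s_3\md s_2-\md\xi_1 .
\end{gather*}
On the four-dimensional space $\ker\mathcal I$ we have
\[
\md\theta^1=\md\xi_1\wedge\md t,\qquad
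\md\theta^2=\md s_3\wedge\md t+\md s_2\wedge\md\xi_1,\qquad
\md\theta^3=\md s_2\wedge\md s_3 .
\]
The quadratic form $\theta\mapsto(\md\theta\wedge\md\theta)|_{\ker\mathcal I}$ on $\mathcal I$ is a feedback invariant. At $\theta=\sum a_i\theta^i$ it is proportional to $a_1a_3-a_2^2$, so it is nondegenerate.

Now take any cascade with $m=3$, $n=6$ and last block $\bT_r$. Every $\md\theta$ vanishes on the space $\cZ$ of that block. Moreover $\cZ\subset\ker\md\theta$ for the $3-r$ generators that come from the preceding system. For $r=1$ these generators span an isotropic plane. For $r=2$ the generator is orthogonal to all of $\mathcal I$. For $r=3$ the quadratic form is zero. In each case the form is degenerate.

\medskip
\noindent\emph{Example 5.2.} On the set $b_1b_2\ne0$ consider
\[
\begin{array}{l}
\dot\xi_1=u_1,\qquad\dot\xi_2=a_1+b_1u_1,\qquad\dot\xi_3=a_2+b_2u_1,\\
\dot\xi_4=a_1a_2-b_1b_2+(a_1b_2+a_2b_1)u_1,\\
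\dot a_1=v_1,\qquad\dot a_2=v_2,\qquad\dot b_1=b_1v_3,\qquad\dot b_2=1-b_2v_3 .
\end{array}
\]
We have $\dot\xi_2\dot\xi_3-\dot\xi_4=(1+\dot\xi_1^2)b_1b_2$ and $D(b_1b_2)=b_1$. Hence $\xi$ is an $x$-flat output. We show in Section~\ref{sec:irr} that this pair is nowhere equivalent to a cascade. Since $m=4$ and $n=8$, neither of the bounds $n\le7$ and $n\le m+3$ can be raised for our list of blocks.

\section{Proofs}\label{sec:proofs}

Unless stated otherwise, vector fields and differentials in this section act on the state of a block, with $\xi$ and the inputs held fixed. For a vector $\zeta$ and a form $\Phi$, the derivative $\zeta\Phi$ is again affine in $u$.

\subsection{Proof of Proposition \ref{prop:flat}}

We first show that the state of an elementary block is a function of $\xi,u,\dot u,\dots$ near every jet of an open dense set. For $\bT_r$ this is the implicit function theorem.

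For $\bH,\bC,\bP,\bG$ put $\chi=D\Phi$, and for $\bQ$ put $\chi=(Z\Psi)D\Phi-(Z\Phi)D\Psi$, treating $\dot u$ as a variable. Using the constraints, one checks that $\chi$ contains neither $z$ nor $v$. In $\bG$, for example, the terms with $z$ add up to $k\Omega(z_1\Phi_1+z_2\Phi_2)=-k\Omega^2$. At a generic $u\in S$ the only restriction on $\dot u$ is $\chi=0$, because the remaining differentiated constraint, if there is one, can be solved for a component of $v$.

Fix such a $u$. The coefficient of $\dot u$ in $\chi$ is the linear part of the form $\Xi=\Phi$, or of $\Xi=(Z\Psi)(u)\Phi-(Z\Phi)(u)\Psi$ in the case of $\bQ$. The constraints not involving $z$ define a curve in the space of $s$. For a suitable tangent vector $R$ of this curve,
\[
\begin{array}{ll}
R\Xi\equiv\Phi_2(u)\Phi_1-\Phi_1(u)\Phi_2\pmod\cL&\text{for }\bH,\bP,\bG,\\
R\Xi=\Phi_1(u)\Psi&\text{for }\bC,\\
R\Xi\equiv-\Phi_1(u)\big(\Phi_1(u)\,e\Psi-(e\Psi)(u)\,\Phi_1\big)\pmod\cL\quad&\text{for }\bQ.
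\end{array}
\]
By Table~\ref{tab:blocks}, $\Xi$ and $R\Xi$ are linearly independent. Both vanish at $u$, so their linear parts are independent too. Hence $R\chi\ne0$ for generic admissible $\dot u$, and the constraints together with $\chi=0$ determine $s$.

In $\bH,\bP,\bQ$ we then read $z$ from $\dot s$. In $\bG$, the derivative of $\dot s$ along the line $\{z:\Psi=0\}$ is $(k\Omega+c_{z_1}\Phi_2-c_{z_2}\Phi_1)(\Phi_2,-\Phi_1)\neq0$, so $z$ is again determined.

For $\bK$, direct calculation gives
\[
u_2=p+q\mu,\qquad \dot u_2=q\dot\mu+\sigma y+c\mu^2,\qquad \ddot u_2=q\ddot\mu+\psi(\xi,p,q,y,\mu,\dot\mu)
\]
for some function $\psi$; the last formula is \eqref{eq:F2} combined with \eqref{eq:DGamma} below. The Jacobian with respect to $(p,q,y)$ is affine in $\ddot\mu$ with leading coefficient $-\sigma$. So $p,q,y$ are generically determined. Then $\dot p,\dot q$ give $r_1,r_2$, and $\dot r_2$ gives $z$.

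It remains to compose the blocks. For every $l$, the full differentials of $\xi,u,\dots,u^{(l)}$ are independent on an open dense set of jets of the extension. Otherwise, on some open set, we could solve a linear relation for one $\md u_i^{(j)}$ of highest order and differentiate it repeatedly. The rank of these differentials would then be at most $(m-1)l+O(1)$ as $l\to\infty$. But their span contains the differentials of the $m$ new inputs up to order $l-O(1)$, a contradiction. Thus the preimage of an open dense set of jets of $\Sigma_0$ is open and dense. Induction on the number of blocks finishes the proof.\qed

\subsection{Reduction of Theorems \ref{thm:1} and \ref{thm:2} to three cases}

Proposition~\ref{prop:flat} gives (ii)$\Rightarrow$(i). For the converse it suffices to obtain a normal form on some nonempty open subset of any given open set.

Fix an open set $\mathcal O$ of jets on which $x=\gamma(\varphi,D\varphi,\dots)$, and replace $X$ by its projection. We shrink $X$ further without comment. In this way ranks are constant, domains are boxes, and each polynomial in the input jets that we meet is the zero polynomial either at all states or at none. An input jet is \emph{generic} if it avoids the zeros of finitely many nonzero polynomials. The set $\mathcal O$ contains generic jets over every state.

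The differentials of a flat output are generically independent, by the counting argument above. So $\Sigma$ is an extension of the integrators with $\xi=\varphi$. More generally, let $\Sigma$ be the extension by a block \eqref{eq:block}, with $N\ge1$, of a system $\Sigma_0$ whose state includes $\varphi$. We shall prove:
\begin{equation}\label{eq:claim}
\text{if }N\le3\text{ or }N+m\le7,\text{ the block splits off an elementary block.}
\end{equation}
Then $\Sigma$ is an extension of the enlarged system by a block of smaller dimension. By induction $\Sigma$ is a cascade. The blocks $\bH$ and $\bC$ will be produced only for $m\ge2$ and $m\ge3$, respectively. Adding up dimensions gives the lists in both theorems.

Put $\cN=\cN(u)=\bigcap_i\ker\md\Phi^i\subset\R^N$. Along a trajectory define
\[
\nabla\zeta=\dot\zeta-\frac{\partial}{\partial w}\Big(A+\sum_jv_jZ_j\Big)\zeta .
\]
A solution of
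\begin{equation}\label{eq:V}
\zeta\in\cN,\qquad\nabla\zeta\in\cZ
\end{equation}
is a solution of the linearization of $\Sigma$ with $\delta\xi=0$ and $\delta w=\zeta$. It has $\delta\varphi=0$. Linearizing $x=\gamma(\varphi,D\varphi,\dots)$, we see that along a trajectory in $\mathcal O$ the system \eqref{eq:V} has only the zero solution, on every interval.

\begin{lemma}\label{lem:V}
At generic jets the following hold.
\begin{enumerate}
\item[(a)] $\md\Phi^1,\dots,\md\Phi^\rho$ are independent.
\item[(b)] If $\rho<N$, then $\cN\cap\cZ\ne0$. In particular $\rho\ge1$.
\item[(c)] If $N=\rho+2$ and $\cN\cap\cZ=\spn R$, then $\cN+\cZ=\spn{\nabla R}+\cZ$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a basis of $\cN$, \eqref{eq:V} becomes $N-\rho$ equations $E\dot\epsilon+E'\epsilon=0$ in $\dim\cN$ unknowns. Here $E$ represents the map $\cN\to\R^N/\cZ$.

Such a system has a nonzero solution on a subinterval if it has more unknowns than equations. This is clear if $E$ has full row rank. Otherwise a combination of the equations is algebraic. On a subinterval it is either trivial or eliminates one unknown, and we use induction on the number of equations. This proves (a). If (b) failed, $E$ would be invertible, and there would again be nonzero solutions.

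For (c), let $R,R'$ be a basis of $\cN$ and $\zeta=\epsilon R+\epsilon'R'$. Then \eqref{eq:V} reads $\epsilon\nabla R+\dot\epsilon'R'+\epsilon'\nabla R'\in\cZ$. If $\nabla R,R'$ were independent modulo $\cZ$, this would express $\epsilon$ and $\dot\epsilon'$ as multiples of $\epsilon'$, and a nonzero solution would exist. If $\nabla R\in\cZ$, then $R$ itself would be a solution. So $\nabla R$ is a nonzero multiple of $R'$ modulo $\cZ$.
\end{proof}

For a subbundle $\cL'\subset\cL$, let $\npar\cL'$ be the rank of the map $w\mapsto\cL'(\xi,w)$ into the Grassmannian of the space of affine functions. The kernel of its differential is $\{\zeta:\zeta\cL'\subset\cL'\}$. By the constant rank theorem, $\cL'$ has a basis that depends only on $\xi$ and on $\npar\cL'$ coordinates $s_i$.

Lemma~\ref{lem:V}(a) gives $\npar\cL'\ge\rk\cL'$. If both numbers equal $r\ge1$ on some open set, then $\bT_r$ splits off there, and it is regular by (a). So we assume from now on that
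\begin{equation}\label{eq:star}
\npar\cL'>\rk\cL'\quad\text{for every nonzero local subbundle }\cL'\subset\cL
\end{equation}
for which $\npar\cL'$ is constant. Since $\npar\cL\le N$ and $\npar\cL\le\rho(m+1-\rho)$, we get $1\le\rho<\min\{N,m\}$. Under the hypothesis of \eqref{eq:claim}, three cases remain:
\begin{itemize}
\item $\rho=1$, with $N\le4$ or $(N,m)=(5,2)$;
\item $\rho=2$ and $N=3$;
\item $\rho=2$, $N=4$ and $m=3$.
\end{itemize}

We shall use two algebraic facts.
\begin{enumerate}
\item[(F1)] Let $\ell_1,\ell_2$ be linearly independent affine functions, and let $p_1,p_2$ be polynomials of degree at most $d$ with $\ell_1p_2=\ell_2p_1$. Then $p_i=p\,\ell_i$ with $\deg p\le d-1$.
\item[(F2)] A $2\times2$ matrix of affine functions with zero determinant has a constant nonzero right or left null vector.
\end{enumerate}
For (F1), homogenize and use unique factorization. For (F2), apply (F1) if some row has independent entries. If not, each row is an affine function times a constant vector, and there is a constant right null vector.

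\subsection{Corank one}

Renumber the inputs and write the constraint as $u_m=F(\xi,w;u')$, where $u'=(u_1,\dots,u_{m-1})$. Substitute it everywhere. Choose coordinates and a feedback with $Z=Z_1=\partial/\partial w_N$ and $\dot w_N=v$. Put $F_j=D^jF$ and $\cF_j=\spn{\md F_0,\dots,\md F_j}$.

Now \eqref{eq:V} is the zero dynamics of the linear system $\nabla\zeta=\nu Z$, with scalar input $\nu$ and scalar output $\md F(\zeta)$. As long as $F_j$ does not contain $v$, the derivative of $\md F_j(\zeta)$ is $\md F_{j+1}(\zeta)+\nu ZF_j$ modulo the output. The zero dynamics is trivial only if the relative degree is $N$. Therefore
\begin{equation}\label{eq:rel}
ZF_j=0\quad(j\le N-2),\qquad ZF_{N-1}\ne0,\qquad \rk\cF_j=j+1\quad(j\le N-1).
\end{equation}
Since $ZF=0$, the field $[Z,D]$ has only $w$-components. They depend on the state and on $u'$ only. By \eqref{eq:rel}, $\cF_{N-2}$ is the annihilator of $Z$. For $N\ge3$, $\cF_{N-3}$ is the annihilator of $Z$ and $[Z,D]$. So neither space depends on the derivatives of $u'$.

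Let $\cE$ be the span of the differentials of the coefficients of $F$. Then $\rk\cE=\npar\cL\ge2$ by \eqref{eq:star}. Since $\cE$ annihilates $Z$, we have $N\ge3$. Suppose that $j\ge1$ and that $\cF_j$ does not depend on the derivatives of $u'$. Differentiating $\md F_j\in\cF_j$ with respect to $u_a^{(j)}$ gives $\md(\partial F/\partial u_a)\in\cF_j$. Hence $\cE\subset\cF_j$.

\medskip
\noindent\emph{The case $\cF_1=\cE$.} By the preceding remark this case always occurs for $N=3,4$. Take coordinates $(s_1,s_2,w'')$ with $\cE=\spn{\md s_1,\md s_2}$. Put $\Phi=F-u_m$ and write $\dot s_i=A^i(s,w'';u')$. The forms $\Phi_1,\Phi_2$ are independent on $S$.

Since $\md F_1\in\cE$, the sum $\Phi_1A^1+\Phi_2A^2$ does not depend on $w''$. By (F1), $(A^1,A^2)$ differs from its value at a fixed $w''$ by $z(\Phi_2,-\Phi_1)$, where $z$ is a function of the state. This function depends on $w''$, since otherwise $\cF_2\subset\cE$. Taking $z$ as a coordinate, we split off $\bH$.

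\medskip
\noindent\emph{The case $N=5$, $m=2$, $\cF_1\ne\cE$.} Write $\mu=u_1$ and $F=p+q\mu$, so that $\cE=\spn{\md p,\md q}$. Let $Dp=p_0+p_1\mu$ and $Dq=q_0+q_1\mu$. Let $D_0$ be the total derivative with $\mu$ frozen. Then
\begin{equation}\label{eq:F2}
F_1=q\dot\mu+\Gamma,\qquad F_2=q\ddot\mu+\Lambda\dot\mu+D_0\Gamma,
\end{equation}
where
\[
\Gamma=p_0+(p_1+q_0)\mu+q_1\mu^2,\qquad\Lambda=p_1+2q_0+3q_1\mu .
\]
Let $\md'$ be the differential along the level sets of $(\xi,p,q)$. We have $\md'\Gamma\ne0$ and $\cE\subset\cF_2$. Hence $\cF_2=\cE+\spn{\md\Gamma}$, and for every $\mu$
\begin{equation}\label{eq:prop}
\md'\Lambda\wedge\md'\Gamma=0,\qquad \md'(D_0\Gamma)\wedge\md'\Gamma=0 .
\end{equation}
Write $\md'\Gamma=\sigma(\mu)\eta(\mu)$, where $\sigma$ is a scalar polynomial and $\eta$ is a polynomial covector with coprime components. Then $\md'\Lambda=\kappa(\mu)\eta(\mu)$ for a polynomial $\kappa$.

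If $\deg\eta=0$, the coefficients of $\Gamma$ depend only on $\xi,p,q$ and one further function $r$. By \eqref{eq:prop}, so do those of $\Lambda$ and $D_0\Gamma$. Hence so do $p_0,p_1,q_0,q_1$ and the coefficients of $Dr$. Then all $\cF_j$ have rank at most three, contrary to \eqref{eq:rel}.

If $\deg\eta=2$, then $\kappa=0$. So $\md'q_1=0$, which contradicts $\deg\md'\Gamma=2$.

Thus $\eta=\eta_1+\mu\eta_2$ with $\eta_1,\eta_2$ independent, and $\deg\sigma\le1$. Adding a constant to $\mu$, and changing $p$ accordingly, leaves $\Gamma$ unchanged. So we may assume $\sigma=1+\lambda\mu$. Comparing coefficients gives $\kappa=3\lambda$ and
\[
\md'p_0=\eta_1,\quad \md'(p_1+q_0)=\lambda\eta_1+\eta_2,\quad \md'q_1=\lambda\eta_2,\quad\md'(p_1+2q_0)=3\lambda\eta_1 .
\]
The forms $\eta_i$ and $\lambda\eta_i$ are therefore $\md'$-closed. So $\md'\lambda\wedge\eta_i=0$ for $i=1,2$, and $\md'\lambda=0$.

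Put $r_1=p_0$ and $r_2=p_1+q_0-\lambda r_1$, so that $\md'r_i=\eta_i$. The functions $b=p_1+2q_0-3\lambda r_1$ and $c=q_1-\lambda r_2$ depend only on $(\xi,p,q)$. Solving for $p_0,p_1,q_0,q_1$ gives the equations of $\bK$ for $\dot p$ and $\dot q$. With $y=r_1+\mu r_2$, it also gives
\[
\Gamma=\sigma y+c\mu^2,\qquad\Lambda=3\lambda y+b+3c\mu .
\]

Call a function \emph{basic} if it depends only on $(\xi,p,q,\mu,y)$. For any $\psi(\xi,p,q)$, the equations for $\dot p,\dot q$ show that $D\psi+\sigma(r_1\psi_p+r_2\psi_q)$ is basic. Consequently
\begin{equation}\label{eq:DGamma}
\begin{gathered}
D_0\Gamma=\sigma\Theta+\text{a basic function},\quad\text{where}\\
\Theta:=Dr_1+\mu Dr_2-\mu y(r_1\lambda_p+r_2\lambda_q)-\mu^2(r_1c_p+r_2c_q).
\end{gathered}
\end{equation}
Since $ZF_1=0$, we have $Zr_i=0$. So $\Theta=\Theta_0+\Theta_1\mu+\Theta_2\mu^2$ does not contain $v$. By \eqref{eq:prop}, the $\Theta_i$ are functions of $(\xi,p,q,r_1,r_2)$, and $(\partial_{r_2}-\mu\partial_{r_1})\Theta=0$. The coefficients of $1,\mu,\mu^2$ in this equation give
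\[
\Theta_0=h_0,\qquad\Theta_1=h_0'r_2+h_1,\qquad\Theta_2=\tfrac12h_0''r_2^2+h_1'r_2+h_2,
\]
where the $h_i$ do not depend on $r_2$ and primes denote $\partial_{r_1}$. The coefficient of $\mu^3$ gives $h_0'''=h_1''=h_2'=0$. Hence $\Theta=h_0(y)+\mu h_1(y)+\mu^2h_2$ is a polynomial of degree at most two in $(\mu,y)$.

It follows that $Dr_1+\mu Dr_2$ is the polynomial \eqref{eq:M}. If $z$ denotes the constant term of $Dr_2$, we obtain the equations of $\bK$ for $\dot r_1$ and $\dot r_2$. Finally, $\md z$ is independent of $\md p,\md q,\md r_1,\md r_2$, because $\rk\cF_4=5$. The block is $\bK$.

\subsection{Corank two, dimension three}

\begin{lemma}\label{lem:C}
Let $\rho=2$, assume \eqref{eq:star}, and let $\cL=\spn{\Phi,\Psi}$ depend only on $\xi$ and $s\in\R^3$. Suppose that for generic $u\in S$ the lines $\ker\md\Phi\cap\ker\md\Psi\subset\R^3$ lie in a plane $\Pi(s)$. Then the coordinates $s$ and the basis of $\cL$ can be chosen so that
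\[
\Phi=\Phi(s_1,s_2),\qquad\Psi=\Phi_2+s_3\Phi_1,\qquad\Phi_1\notin\cL,\qquad\Pi=\spn{e,\partial_3}.
\]
\end{lemma}

\begin{proof}
The restriction of $(\md\Phi,\md\Psi)$ to $\Pi$ is a singular $2\times2$ matrix of affine functions on $S$. A constant right null vector would give $\npar\cL\le2$, contrary to \eqref{eq:star}. By (F2) we can therefore choose $\Phi$ with $\Pi\Phi\subset\cL$.

The induced map $\Pi\to\cL/\spn\Phi$ has a nonzero kernel. So $\npar\spn\Phi\le2$, with equality by \eqref{eq:star}. Thus we may take $\Phi=\Phi(s_1,s_2)$, with $\Phi,\Phi_1,\Phi_2$ linearly independent, and then $\partial_3\in\Pi$.

After a possible exchange of $s_1$ and $s_2$, we have $\Pi=\spn{\partial_2+a\partial_1,\partial_3}$ for some function $a$. Hence $\cL=\spn{\Phi,\Phi_2+a\Phi_1}$. By \eqref{eq:star}, $\partial_3a\ne0$, and we take $a$ as the new $s_3$.
\end{proof}

For $N=3$, Lemma~\ref{lem:V}(a) and (b) show that Lemma~\ref{lem:C} applies with $\Pi=\cZ$. After a feedback the block is $\bC$.

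\subsection{Corank two, dimension four, three inputs}

Here $S$ is a line. By Lemma~\ref{lem:V}(b), the matrix with rows $(Z_1\Phi,Z_2\Phi)$ and $(Z_1\Psi,Z_2\Psi)$ is singular on $S$. We apply (F2).

\medskip
\noindent\emph{Case A: there is a constant right null vector.} We may assume that $Z_2\cL\subset\cL$. In suitable coordinates, $Z_2=\partial_z$, the forms $\Phi,\Psi$ depend only on $s\in\R^3$, and
\[
\dot s=A(s,z)+v_1Z(s,z),\qquad\dot z=v_2 .
\]
Let $R^*(s,u)$ span the common kernel of $\md\Phi,\md\Psi$ in $\R^3$. By \eqref{eq:star}, $\npar\cL=3$, so the direction of $R^*$ varies with $u$. Hence $\cN\cap\cZ=\spn{\partial_z}$ for generic $u$. Lemma~\ref{lem:V}(c) gives, for generic $u$ and $v_1$,
\begin{equation}\label{eq:plane}
\Pi(u):=\spn{Z,R^*(u)}=\spn{Z,\ \partial_zA(u)+v_1\partial_zZ}.
\end{equation}

Suppose first that $\Pi$ does not depend on $u$. Then it is the span of all the $R^*(u)$, so it does not depend on $z$ either. In the coordinates of Lemma~\ref{lem:C}, the form $\md s_1-s_3\md s_2$ annihilates $Z$ and $\partial_zA$. Thus, on $S$, the expression $\dot s_1-s_3\dot s_2$ is a form independent of $z$. The block splits off $\bC$.

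Suppose now that $\Pi$ depends on $u$. The vector $\partial_zZ$ lies in all the planes $\Pi(u)$, so it is parallel to $Z$. After rescaling, $Z=Z(s)$. Modulo $Z$, the affine map $u\mapsto\partial_zA(u)$ has the direction of $R^*(u)$. This direction varies with $u$ and does not depend on $z$. By (F1), $\partial_zA\equiv\kappa(s,z)R(s;u)$ modulo $Z$, with $\kappa\ne0$ and $R$ affine in $u$. Replace $z$ by $\int\kappa\,\md z$ and apply a feedback. We obtain
\[
\dot s=A(s)+zR(s)+v_1Z(s),\qquad\dot z=v_2 .
\]
There are two possibilities.

\emph{A1: $Z\Phi$ and $Z\Psi$ are dependent on $S$.} Choose $\Phi$ with $Z\Phi\in\cL$, and coordinates with $Z=\partial_3$. If $\Phi_3\in\spn\Phi$, rescale $\Phi$ so that $\Phi_3=0$. Otherwise take $\Psi=\Phi_3$. In both cases $\Psi_3\notin\cL$, because $\npar\cL=3$.

Now $\Pi(u)=\ker(\Phi_1\md s_1+\Phi_2\md s_2)$. This plane varies with $u$, so $\Phi_1,\Phi_2$ are independent on $S$. By (F1), after rescaling $z$ we have $R\equiv\Phi_2\partial_1-\Phi_1\partial_2$ modulo $Z$. After a feedback the block is $\bP$.

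\emph{A2: $Z\Phi$ and $Z\Psi$ are independent on $S$.} Since $R\in\spn{Z,R^*}$, we have $(R\Phi)(Z\Psi)=(R\Psi)(Z\Phi)$ on $S$. By (F1), $(R\Phi,R\Psi)=\ell\,(Z\Phi,Z\Psi)$ for a form $\ell$. A feedback replaces $R$ by $R-\ell Z$, which is parallel to $R^*$.

As $R$ is affine and $S$ is a line, the values of $R$ span a plane $\Pi'$. It does not contain $Z$, because $\Pi(u)$ varies. Apply Lemma~\ref{lem:C} to $\Pi'$. In its coordinates, $R^*$ is parallel to $\Phi_1e-(e\Psi)\partial_3$. This direction varies, so $\Phi_1$ and $e\Psi$ are independent on $S$. By (F1), after rescaling $z$ we have $R=\Phi_1e-(e\Psi)\partial_3$. Rescale $Z$ to $\partial_1+\kappa_1e+\kappa_2\partial_3$. Then $Z\Phi=\Phi_1$ on $S$, and the block is $\bQ$.

\medskip
\noindent\emph{Case B: there is no constant right null vector.} By (F2) we may assume $\cZ\Phi\subset\cL$. The forms $\psi_j=Z_j\Psi$ are then independent on $S$, and $\cN\cap\cZ$ is spanned by $R=\psi_2Z_1-\psi_1Z_2$. The covector $\md\Phi$ annihilates $\cN+\cZ$. So Lemma~\ref{lem:V}(c) gives
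\begin{equation}\label{eq:B}
\md\Phi(\nabla R)=0,\qquad\nabla R\notin\cZ .
\end{equation}
Modulo $\cZ$, the coefficient of $v_1$ in $\nabla R$ is $-\psi_1[Z_1,Z_2]$. Hence $[Z_1,Z_2]\Phi\in\cL$. Write $Z_j\Phi\equiv a_j\Psi$ modulo $\Phi$. Then $[Z_1,Z_2]\Phi\equiv a_2\psi_1-a_1\psi_2$ modulo $\cL$, and so $a_1=a_2=0$.

Together with \eqref{eq:star}, this gives $\npar\spn\Phi=2$. There are coordinates $s,z\in\R^2$ with $\Phi=\Phi(s)$, $\cZ=\spn{\partial_{z_1},\partial_{z_2}}$ and $\dot s_i=\hat A^i(s,z)$. Complete $\Phi,\Phi_1,\Phi_2$ by a form $\Omega(s)$ to a basis of the four-dimensional space of affine functions.

Since $\psi_1,\psi_2$ are independent on $S$, the map $z\mapsto S$ is a local diffeomorphism into the set of lines of the plane $\{u:\Phi=0\}$. We can therefore choose $z$ so that $\Psi=\Omega+z_1\Phi_1+z_2\Phi_2$. Then $\Phi_1,\Phi_2$ are independent on $S$, and we may take $R=\Phi_2\partial_{z_1}-\Phi_1\partial_{z_2}$. The $s$-components of $\nabla R$ are $-R\hat A^i$.

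Put $h=\Phi_1\hat A^1+\Phi_2\hat A^2$. By \eqref{eq:B}, $Rh=0$ on $S$. For fixed $u$, the vector $R$ is tangent to the set of those $z$ whose line passes through $u$. Thus, locally, $h$ agrees on every line $S$ with a single smooth function $h_0(s;u)$ on the plane $\{\Phi=0\}$.

The restriction of $h_0$ to each line of an open set of lines has degree at most two. So its third derivatives vanish, and $h_0$ is a polynomial of degree at most two. Write $h_0=\Phi_1A^1(s)+\Phi_2A^2(s)-k(s)\Omega^2$. On $S$, the identity $h=h_0$ becomes
\[
\Phi_1(\hat A^1-A^1-kz_1\Omega)+\Phi_2(\hat A^2-A^2-kz_2\Omega)=0 .
\]
By (F1) the two brackets equal $c\Phi_2$ and $-c\Phi_1$ for a function $c(s,z)$. These are the equations of $\bG$. The last regularity condition of $\bG$ is the condition $\nabla R\notin\cZ$ in \eqref{eq:B}.

This proves \eqref{eq:claim}, and with it Theorems~\ref{thm:1} and~\ref{thm:2}.\qed

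\subsection{Proof of Proposition \ref{prop:needed} and of the claim in Example 5.2}\label{sec:irr}

A block over the integrators that is equivalent to a cascade splits off the first block of that cascade. If the latter has data $\cL',\cZ'$, then $\cL'\subset\cL$ and $\cZ$ projects into $\cZ'$. With Lemma~\ref{lem:V}(a) this gives the following necessary conditions.
\begin{enumerate}
\item[(S1)] If $\bT_r$ splits off, then $\rk\cL'=\npar\cL'=r$ for some $\cL'\subset\cL$.
\item[(S2)] If $\bT_r$ or $\bC$ splits off, the spaces $\cN(u)$, for generic $u\in S$, lie in a common hyperplane.
\item[(S3)] If $\bC$ splits off, then $\cZ\Phi'\subset\cL$ for some nonzero section $\Phi'$ of $\cL$. If $\bH$ splits off, then even $\cZ\Phi'\subset\spn{\Phi'}$.
\end{enumerate}

No elementary block splits off one of another type and the same dimension. The corank distinguishes all of these except $\bP,\bQ,\bG$. Among those three, only $\bG$ has no nonzero $\zeta\in\cZ$ with $\zeta\cL\subset\cL$. Only $\bQ$ has no nonzero $\Phi'\in\cL$ with $\cZ\Phi'\subset\cL$. It remains to exclude smaller blocks.

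The blocks $\bH$ and $\bK$ have $\rk\cL=1$ and $\npar\cL=2$, so no $\bT_r$ or $\bC$ splits off. The block $\bK$ does not split off $\bH$, because $\cF_1\neq\cE$.

Take any block $\bQ$, or the block $\bC$ of Example~5.1. In both, $\Phi_1$ and $e\Psi$ are independent on $S$. So $\npar\cL=3$, which excludes $\bT_2$, and the span of the spaces $\cN(u)$ contains $\partial_3$. A section $\Phi'$ with $\npar\spn{\Phi'}=1$ would therefore satisfy $\partial_3\Phi'\in\cL$. It would be proportional to $\Phi$, whereas $\npar\spn\Phi=2$. This excludes $\bT_1$. For $\bQ$, (S3) excludes $\bH$ and $\bC$.

For $\bP$, take the variant $\Psi=\Phi_3$. The only candidate for $\Phi'$ in (S3) is $\Phi$, so $\bH$ is excluded. The space $\cN(u)$ is spanned by $\partial_z$ and
\[
\Psi_3\Phi_2\,\partial_1-\Psi_3\Phi_1\,\partial_2+(\Phi_1\Psi_2-\Phi_2\Psi_1)\,\partial_3 .
\]
The forms $\Psi_1,\Psi_2$ can be prescribed freely at a point. We choose them so that these three coefficients are linearly independent polynomials on $S$. Near that point, (S2) excludes $\bT_r$ and $\bC$.

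For $\bG$, take $k\ne0$. The spaces $\cN(u)\cap\cZ$ span $\cZ$, and the projections of the spaces $\cN(u)$ span the plane of $s$. So (S2) excludes $\bT_r$ and $\bC$. If $\bH$ split off, its constraint would be $\Phi$, by (S3). Then $h_0$ would be a combination of $\Phi_1,\Phi_2$ with affine coefficients on the plane $\{\Phi=0\}$. This forces $k=0$. Proposition~\ref{prop:needed} is proved.

Finally, Example~5.2 is a block with $N=4$, $\rho=3$ and $m=4$. Put $z_j=a_j+\mathrm ib_j$ for $j=1,2$, and $z_3=z_1z_2$. The elements of $\cL$ are
\[
\Phi_c=\sum_{j=1}^3c_j(\operatorname{Re}z_j+u_1\operatorname{Im}z_j-u_{j+1}),\qquad c\in\R^3 .
\]
We have $\zeta\Phi_c\in\cL$ exactly when $\zeta$ is annihilated by
\[
\sum_jc_j\md z_j=(c_1+c_3z_2)\md z_1+(c_2+c_3z_1)\md z_2 .
\]
For $c\ne0$ this complex form is nonzero, so its kernel has real dimension two. By (S1) and (S3) this excludes $\bT_1$, $\bH$ and $\bC$. Since $\rk\cL=3$ and $\npar\cL=4$, the blocks $\bT_3$ and $\bT_4$ are excluded too.

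If $\bT_2$ split off, a plane $\{c:c\cdot\beta=0\}$, with $\beta\in\R^3$, would be constant along a two-dimensional distribution. On that distribution $\md z$ takes values in $\mathbb C\beta$. Hence $\beta_3=z_2\beta_1+z_1\beta_2$, and the distribution consists of all vectors with $\md z\in\mathbb C\beta$. Taking imaginary parts, we may normalize $(\beta_1,\beta_2)=(b_1,-b_2)$. But along the vector with $\md z=\mathrm i\beta$, the derivative of $\log|b_1/b_2|$ is $2$. So the plane is not constant, a contradiction.\qed

\end{document}
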